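# Judging before waiting: how far the risk of a scenario decision can be forecast

Claude

*Autonomous unpublished manuscript*

**Abstract** Wait-and-judge theory certifies a decision after its scenarios have been collected. We ask whether $N$ scenarios can certify the decision that will be made from $M>N$ scenarios. We consider decisions, possibly with very many support constraints, whose performance on each new case is determined by a convex program in $d$ variables. Convex hulls and block-separable programs are examples. With no assumption on the distribution or on degeneracy, we construct a forecast whose error vanishes when $M=o(N\ln N/d)$, up to the effect of deleting $o(N)$ scenarios. If the risk is monotone in the sample, this gives an upper certificate for the future risk itself. For block-separable programs it gives a two-sided forecast. For convex hulls the error can be measured relative to the risk at half the present sample, and $\ln N$ is then replaced by $\ln k$, where $k$ is an observable proxy for the number of vertices. When $d\ge4$ and $\ln k/d$ is large, the horizon $N\ln k/d$ is optimal up to a constant factor. The constants obtained are of asymptotic interest only.

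**Keywords** Scenario approach · Wait-and-judge · Learning curves · Random convex hulls · Unseen species

**Mathematics Subject Classification** 90C15 · 90C25 · 62G15 · 60D05

## 1 Introduction

Let $(\Delta,\mathcal F,\mathbb P)$ be a probability space whose elements are called scenarios, and let $S$ be a finite list of scenarios. To each $\theta\in\Delta$, which plays the role of a new case, attach the program

$$
\mathrm{SP}_\theta(S):\qquad \min_{x\in\mathcal X_\theta} f_\theta(x)\qquad\text{subject to: } x\in\bigcap_{\delta\in S}\mathcal X_{\theta,\delta}. \tag{1}
$$

Here $f_\theta:\mathbb R^d\to\mathbb R$ is convex, and $\mathcal X_\theta,\mathcal X_{\theta,\delta}\subseteq\mathbb R^d$ are closed and convex. We call $d\ge1$ the *local dimension*. The solution $x_\theta(S)$ is the minimizer of least Euclidean norm, and it is scored by a function $\psi_\theta:\mathbb R^d\to[0,1]$. These ingredients are known, whereas $\mathbb P$ is not. All quantities are assumed measurable.

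**Definition 1** (*Risk*) Let $u(\theta,S)=\psi_\theta(x_\theta(S))$ if (1) is feasible, and $u(\theta,S)=0$ otherwise. The *risk* of $S$ is

$$V(S)=\int u(\theta,S)\,\mathbb P(\mathrm d\theta).$$

Given independent scenarios $\delta^{(1)},\delta^{(2)},\ldots$ with law $\mathbb P$, we write $V_N=V(\delta^{(1)},\ldots,\delta^{(N)})$.

The classical scenario program [3,4] is the case where (1) does not depend on $\theta$ and $\psi_\theta$ indicates a violation of constraint $\theta$. Dependence on $\theta$ allows for decisions of unlimited overall complexity.

* **Convex hulls.** Let $\Delta=\mathcal X_\theta=\mathbb R^d$, $f_\theta=0$, $\psi_\theta=1$ and $\mathcal X_{\theta,\delta}=\{x:x^T(\delta-\theta)\ge1\}$. Then (1) is feasible exactly when $\theta\notin\operatorname{conv}S$, so $V(S)$ is the probability outside the hull. For $d=2$ this is Example 1 of [5].
* **Block-separable programs.** The decision consists of finitely or countably many blocks of $d$ variables, each with its own convex cost, and each scenario constrains one block. Let (1) be the program of the block that $\theta$ constrains, and let $\psi_\theta$ indicate a violation of $\theta$. Then $V(S)$ is the violation probability of the whole solution.
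* **Feasible sets.** Let each scenario be a half-space that restricts a compact convex subset of $\mathbb R^d$. Let (1) maximize the linear form of $\theta$, and let $\psi_\theta$ indicate a violation of $\theta$. Then $V(S)$ is the probability that a new constraint cuts off some feasible point.
* **Coverage.** Let $\mathcal X_\theta=\mathbb R$, $f_\theta=0$ and $\psi_\theta=1$. Let $\mathcal X_{\theta,\delta}$ be empty if $\delta$ covers $\theta$, in any chosen sense, and $\mathbb R$ otherwise. When "covers" means "equals", $V(S)$ is the missing mass.

### 1.1 The sample-size planning issue

Campi and Garatti [5] showed that the risk of a scenario solution can be certified from its observed number of support constraints. Later work supplied lower bounds [10], removed non-degeneracy from the upper bounds [6], and identified the exact worst case [2]. These results concern the sample at hand.

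If the certificate is unsatisfactory, the user must decide whether to pay for more scenarios. Incremental schemes collect data until the certificate is good enough [11], and repetitive schemes learn a sample size over successive runs [1]. Bounds based on the total number of variables apply in advance [4], but that number is large or infinite in the examples above.

Forecasting is well understood for the number of unseen species. The estimator of Good and Toulmin [13] reaches $M=2N$, and Efron and Thisted [9] modified it to go further. The optimal horizon is of order $N\ln N$ [15]; see also [18]. These analyses use the fact that the target is a sum of known functions of essentially independent counts. The risk of a convex hull has no such form, and it need not even concentrate.

### 1.2 The forecasting perspective of this paper

An intermediate step in [5] expresses the risk at *every* sample size through one family of measures $F_0,\ldots,F_d$, which obey a generating-function identity. We use a finite-population form of this identity at complex arguments. It bounds the growth of the learning curve off the real axis at a rate set by $d$. The part of the curve that subsampling reveals therefore constrains the part that lies ahead.

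Write $t=M/N$. The results are as follows.

1. For every problem (1) whose minimum is attained when feasible, $V_M$ can be forecast within $4^dN^{-1/(320t)}+O(N^{-1/21})$, up to the effect of deleting $O(d^2tN^{3/4})$ scenarios (Theorem 1). The implied constants depend only on the confidence level.
2. For monotone risks, deletions do not affect the upper certificate. For block-separable programs, their effect is bounded on both sides (Corollaries 1 and 2).
3. For convex hulls, an observable count $k$ determines the horizon. Accuracy $\epsilon k/N$, up to $k^{4/5}$ deletions, is attainable for $t$ up to order $\ln k/(d+\ln(1/\epsilon))$ (Theorem 2). For $d\ge4$, no method attains accuracy $k/(200N)$ in this sense beyond order $\max\{1,\ln k/d\}$ (Theorem 3).

Several tools are borrowed. Lemma 2 is akin to Wegner's collapsing theorem [19], and its perturbation to the heating argument of [4]. The inner loop of the forecast is Clarkson's algorithm [7], analyzed by the sampling lemma [12]. Complex analysis was applied to species problems in [16]. The lower bound uses moment matching as in [21], an estimate for incomplete polynomials in the spirit of [14], and a real analogue of secret sharing [17].

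To our knowledge, the forecasting theorems and their dependence on $d$ are new. So is the use of Clarkson's algorithm to extract many martingale observations of the learning curve from a single sample.

### 1.3 Structure of the paper

Section 2 gives an example. Section 3 states the main result, Sect. 4 draws its consequences, and Sect. 5 contains their proofs. The impossibility theorem is stated in Sect. 6 and proved in Sect. 7. Section 8 discusses scope and limitations.

## 2 A preview example

Consider the convex hull of points on the lateral surface of a circular cylinder in $\mathbb R^3$, with $N$ large and even.

Under a first distribution, a point is uniform on one of $N/2$ equally likely vertical segments. A point of a segment is in the hull only if it lies between sample points of that segment. If a segment receives a Poisson number of points with mean $\lambda$, its expected uncovered fraction is

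$$\zeta(\lambda)=2(1-e^{-\lambda})/\lambda-e^{-\lambda}.$$

Thus $V_N\approx\zeta(2)\approx0.73$ and $V_{10N}\approx\zeta(20)\approx0.10$.

Under a second distribution, mass $0.73$ is spread uniformly over the surface and the rest over one segment. Now $V_N\approx V_{10N}\approx0.73$.

Three remarks explain the form of the results below.

(i) Both hulls have about $0.73N$ vertices, so they receive nearly the same wait-and-judge certificate. Subsamples tell them apart, since $V_{N/2}$ is about $0.90$ in the first case and $0.73$ in the second. We want to use such information without a model for $\mathbb P$.

(ii) Some qualification is unavoidable. For the uniform distribution on a circle, $V_M=1$ for every $M$. Now move probability $1/(100N)$ to each vertex of a triangle containing the circle. A sample of size $N$ misses all three vertices with probability at least $0.97$, yet $V_{400N}=0$ with probability above $0.94$. A forecast can only describe the part of the risk that does not hinge on a few scenarios.

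(iii) In higher dimension, the segments can be replaced by pieces whose shape is invisible until about $d$ points have fallen on them. This is why the horizon decreases with $d$.

## 3 Main result

**Assumption 1** (*Existence*) Whenever (1) is feasible, its minimum is attained.

**Definition 2** (*Deletion bracket*) For $r\ge0$, let $V^-_{M,r}$ and $V^+_{M,r}$ be the minimum and the maximum of $V$ over all lists obtained by deleting at most $r$ members of $\delta^{(1)},\ldots,\delta^{(M)}$.

Fix $M\ge N\ge8$, and set

$$t=\frac MN,\qquad p=\frac1{2t},\qquad n=\lceil N^{1/4}\rceil,\qquad L=\Big\lceil\frac{\ln N}{40}\Big\rceil .$$

For $l=1,\ldots,L$, let $y_l=2t(1+l/L)$ and $q_l=1/y_l\in[p/2,p]$. Define

$$
b(y)=\prod_{l=1}^L\frac{y-y_l}{y+y_l-3/2},\qquad
w_l=\frac{-b(1)}{2y_l^d\,b'(y_l)(y_l-1)(y_l-1/2)},\qquad W=\sum_{l=1}^L|w_l|. \tag{2}
$$

**The forecast.** Reserve the first $n$ scenarios as queries $\theta_1,\ldots,\theta_n$. Draw $K\sim\mathrm{Bin}(M-n,p)$. If $K>N-n$, return $\widehat V=1$. Otherwise the next $K$ scenarios form a *pool*.

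At stage $j=1,\ldots,n$, draw $l$ with probability $|w_l|/W$, and *select* each member of the current pool independently with probability $q_l/p$. Then repeat the following round until it stops.

(a) *Flag* each unflagged member of the pool independently with probability $N^{-1/2}$.

(b) Solve $\mathrm{SP}_{\theta_j}$ with the members of the pool that are both selected and flagged. If it is infeasible, set $u_j=0$ and stop. Otherwise call the solution $x$.

(c) Flag every unflagged member $\delta$ of the pool with $x\notin\mathcal X_{\theta_j,\delta}$. If none of these is selected, set $u_j=\psi_{\theta_j}(x)$ and stop.

End the stage by recording $Z_j=W\operatorname{sign}(w_l)\,u_j$ and removing all flagged scenarios from the pool. After the last stage, return $\widehat V=\frac1n\sum_{j=1}^nZ_j$.

Each stage solves at most $d+2$ convex programs in $d$ variables (Lemma 4).

**Theorem 1** *Let Assumption 1 hold, and let $M\ge N\ge8$ and $\beta\in(0,1)$. Put*

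$$
r=\frac{9(d+2)^2\,t\,N^{3/4}}{\beta},\qquad
\eta=4^dN^{-1/(320t)}+11\sqrt{\ln(2/\beta)}\;N^{-1/21}.
$$

*For every $\mathbb P$, with probability at least $1-2\beta-e^{-N/20}$,*

$$V^-_{M,r}-\eta\ \le\ \widehat V\ \le\ V^+_{M,r}+\eta. \tag{3}$$

*The probability refers to all $M$ scenarios and to the randomization of the forecast.*

*Proof* See Sect. 5.1. □

The theorem concerns the realized future sample, although $\widehat V$ uses only its first $N$ members. For fixed $\beta$, if $N\to\infty$ and $td=o(\ln N)$, then $\eta\to0$ and $r=o(N)$.

## 4 Consequences and use of Theorem 1

Call the risk *monotone* if adding a scenario never increases it. This holds for convex hulls, feasible sets and coverage. In this case $V^-_{M,r}=V_M$, and Theorem 1 immediately gives a certificate that can be issued before the data arrive.

**Corollary 1** *In the setting of Theorem 1, if the risk is monotone, then $V_M\le\widehat V+\eta$ with probability at least $1-2\beta-e^{-N/20}$.*

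The right side of (3) limits how conservative this certificate can be. For block-separable programs, whose risk need not be monotone, the width of the bracket can be bounded for every distribution.

**Corollary 2** *In the setting of Theorem 1, consider a block-separable program, and let $M>d+1$. With probability at least $1-3\beta-e^{-N/20}$,*

$$|\widehat V-V_M|\le\eta+\frac{r\,\big(2+8\ln((M+1)^{d+1}/\beta)\big)}{M-d-1}.$$

*In particular, if $N\to\infty$ and $td=o(\ln N)$, then $\widehat V-V_M\to0$ in probability, uniformly over the distribution and the number of blocks.*

*Proof* See Sect. 5.2. □

When the risk is small, the error should be small in proportion. For convex hulls, let $k$ be the number of the last $\lceil N/2\rceil$ observed points that fall outside the hull of the first $\lfloor N/2\rfloor$. Then $2k/N$ estimates $V_{\lfloor N/2\rfloor}$. For non-atomic distributions, Efron's identity [8] shows that the mean of $k$ is, up to a factor tending to one, the mean number of vertices of the hull of $\lfloor N/2\rfloor+1$ points.

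**Theorem 2** *For every $\epsilon,\beta\in(0,1)$ there is $k_0=k_0(\epsilon,\beta)$ with the following property. For convex hulls in $\mathbb R^d$ and $M\ge2N$, there is a forecast $\widetilde V$, computed from the first $N$ points, such that for every $\mathbb P$ the probability that*

$$k\ge k_0\qquad\text{and}\qquad \frac MN\le\frac{\ln k}{2560\,(d+\ln(1/\epsilon))} \tag{4}$$

*hold while*

$$V_M-\epsilon\frac kN\ \le\ \widetilde V\ \le\ V^+_{M,k^{4/5}}+\epsilon\frac kN \tag{5}$$

*fails is at most $\beta$.*

*Proof* See Sect. 5.3. □

Condition (4) can be checked on the data. As in [5], the guarantee is joint, and is not conditional on $k$.

## 5 Proofs of results in Sects. 3 and 4

### 5.1 Proof of Theorem 1

#### 5.1.1 Bases and cells

Fix $\theta$ and a list of scenarios indexed by a finite set $I$. Write $f=f_\theta$, and write $x(T)$ for the solution of (1) with the scenarios in $T\subseteq I$.

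**Lemma 1** *Every $T$ has a subset $B$, called a basis, of the following kind. If $T$ is infeasible, then $B$ is infeasible and $|B|\le d+1$. If $T$ is feasible, then $x(B)=x(T)$ and $|B|\le d$.*

*Proof* The infeasible case is Helly's theorem. In the feasible case, let $O$ be the set of points of $\mathcal X_\theta$ that strictly precede $x(T)$ in the lexicographic order of $(f(x),\|x\|)$. This set is convex.

The set $O$ and the constraints of $T$ have no common point, so at most $d+1$ of these sets have no common point. The set $O$ must be among them, because the constraints all contain $x(T)$. The others form $B$. □

**Lemma 2** *The feasible subsets of $I$ can be partitioned into cells $\{T:B\subseteq T\subseteq F\}$, with $|B|\le d$, on each of which $x(T)$ is constant.*

*Proof* We may assume that some subset is feasible. Let $Y$ be the finite set of all solutions $x(T)$. Replace $\mathcal X_\theta$ by $\operatorname{conv}Y$, and each $\mathcal X_{\theta,\delta}$ by $\operatorname{conv}(Y\cap\mathcal X_{\theta,\delta})$. Each feasible set shrinks but retains its solution, so feasibility and solutions are unchanged.

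Describe these polytopes by finitely many inequalities $a_h^Tx\le c_h$. Each inequality belongs either to the domain or to one index of $I$. Replace $f$ by the strictly convex, coercive function $f+\tau\|\cdot\|^2$, and replace $c_h$ by $c_h+\varepsilon_h$.

With $\varepsilon=0$ and $\tau\downarrow0$, the minimizer for a feasible $T$ converges to $x(T)$. Indeed, its norm is at most $\|x(T)\|$ and its cost tends to the optimum. For fixed $\tau$ and $\varepsilon\downarrow0$, it converges to the minimizer at $\varepsilon=0$, by coercivity and uniqueness. Infeasible systems stay infeasible for small $\varepsilon$, by Farkas' lemma.

We can therefore fix $\tau$, and then $\varepsilon_0$, so that whenever all $\varepsilon_h\in(0,\varepsilon_0)$ feasibility is unchanged and the perturbed solution $z(T)$ has $x(T)$ as its unique nearest point in $Y$. It suffices to show that the level sets of $z$ are cells.

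For a feasible set $J$ of inequalities, let $z_J$ be the perturbed minimizer. If $h\notin J$, then $z_J$ does not depend on $\varepsilon_h$. By Fubini's theorem we can choose $\varepsilon$ so that

$$a_h^Tz_J\ne c_h+\varepsilon_h\qquad\text{for all feasible }J\text{ and all }h\notin J. \tag{6}$$

Given a feasible $T$, take a minimal set $J$, among its inequalities and those of the domain, with $z_J=z(T)$. Lemma 1, applied to the perturbed program, gives $|J|\le d$. Let $B$ consist of the indices that own a member of $J$. Let $F$ consist of the indices all of whose inequalities hold at $z_J$.

If $B\subseteq T'\subseteq F$, then $z(T')=z_J$. Conversely, suppose $z(T')=z_J$. Then $T'\subseteq F$. By (6), all inequalities of this program outside $J$ are slack at $z_J$, so by convexity they can be dropped. Minimality of $J$ forces every member of $J$ to remain. Hence $B\subseteq T'$. □

#### 5.1.2 Extrapolating the learning curve

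The expected score of a subset that retains each index independently with probability $q$ is the polynomial

$$g(q)=\sum_{T\subseteq I}q^{|T|}(1-q)^{|I\setminus T|}\,u(\theta,T).$$

In particular, $g(1)=u(\theta,I)$.

**Lemma 3** *The weights (2) satisfy*

$$\Big|g(1)-\sum_{l=1}^Lw_l\,g(q_l)\Big|\le4^de^{-L/(8t)},\qquad W\le\frac{(8e)^L}{3}.$$

*Proof* By Lemma 2,

$$g(q)=\sum_{\text{cells}}\psi_{\rm cell}\;q^{|B|}(1-q)^{|I\setminus F|},\qquad \psi_{\rm cell}\in[0,1].$$

The cells are disjoint, so for real $s\in[0,1]$,

$$\sum_{\text{cells}}s^{|B|}(1-s)^{|I\setminus F|}\le1. \tag{7}$$

This is the finite-population counterpart of the moment conditions in [5, Eq. (18)].

For complex $q$ with $|1-q|<1$, take $s=1-|1-q|\le|q|$. Since $|B|\le d$, inequality (7) gives $|g(q)|\le(|q|/s)^d$. If $q=1/y$ and $\operatorname{Re}y\ge3/4$, then

$$\frac{|q|}{s}=\frac1{|y|-|y-1|}=\frac{|y|+|y-1|}{2\operatorname{Re}y-1}\le4|y|.$$

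Thus $h(y)=y^{-d}g(1/y)$ is analytic and bounded by $4^d$ on the half-plane $\operatorname{Re}y\ge3/4$.

Apply the residue theorem on this half-plane to

$$\frac{b(1)\,h(y)}{2\,b(y)(y-1)(y-1/2)},$$

which is $O(|y|^{-2})$ at infinity. Its residue at $1$ is $g(1)$, and its residue at $y_l$ is $-w_lg(q_l)$. On the line $y=3/4+\mathrm iv$ we have $|b(y)|=1$ and $|(y-1)(y-1/2)|=v^2+1/16$. Therefore

$$\Big|g(1)-\sum_lw_lg(q_l)\Big|\le\frac{4^d|b(1)|}{4\pi}\int_{\mathbb R}\frac{\mathrm dv}{v^2+1/16}=4^d|b(1)|.$$

Since $y_l\le4t$, we have $|b(1)|=\prod_l\big(1-\frac1{2y_l-1}\big)\le e^{-L/(8t)}$. This proves the first claim.

The nodes have spacing $2t/L$, so

$$\sum_{l=1}^L\frac1{|b'(y_l)|}\le\sum_{l=1}^L\frac{(8t)^L}{(2t/L)^{L-1}(l-1)!\,(L-l)!}=t\,\frac{(8L)^L}{L!}\le t(8e)^L.$$

Together with $2(y_l-1)(y_l-1/2)\ge3t^2$ and $t\ge1$, this proves the second claim. □

#### 5.1.3 Decoupling the stages

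Since $n\le N/4$ and $K$ is dominated by a binomial variable of mean $N/2$, Chernoff's bound shows that $K>N-n$ has probability at most $e^{-N/20}$. At this cost we may analyze an ideal procedure that always uses the $K$ scenarios following the queries.

That procedure treats its pool symmetrically, and $V^\pm_{M,r}$ are symmetric in the scenarios. The joint law of $(\widehat V,V^-_{M,r},V^+_{M,r})$ is therefore unchanged if the pool is formed as follows: give each index of $I_0=\{n+1,\ldots,M\}$ an independent Bernoulli($p$) *mark*, and take the marked scenarios.

For the analysis, also toss selection coins and apply the flagging rules of (a) and (c) to the unmarked indices that have not yet been removed. Only indices that are both marked and selected enter (b) and the stopping test in (c), so the output is the same. Let $I_j$ be the set of indices not flagged in the first $j$ stages.

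Condition on all scenarios and all coins other than the marks, and reveal a mark only when its index is flagged. Every decision to flag or to stop, and every $Z_j$, depends on the marks only through those already revealed. Consequently the unrevealed marks remain independent Bernoulli($p$) variables. Within a stage, the same reasoning applies to the selection coins of unflagged indices.

Let $T_j\subseteq I_{j-1}$ be the set of indices that are marked and are selected at stage $j$.

**Lemma 4** *Stage $j$ ends within $d+2$ rounds and returns $u_j=u(\theta_j,T_j)$. It flags at most $4(d+2)^2t\sqrt N$ indices in expectation, marked or not.*

*Proof* A stop in (b) exhibits an infeasible subset of $T_j$. A stop in (c) exhibits the solution of a subset that is feasible for all of $T_j$. In either case the returned value is correct.

Fix a basis $B$ of $T_j$. In a round that does not stop, $x$ violates a member of $B$. This is clear if $B$ is infeasible. Otherwise $x$ is lexicographically no worse than $x(T_j)=x(B)$. If it were feasible for $B$, it would equal $x(T_j)$, and the round would stop.

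The violated member of $B$ was not flagged when $x$ was computed, and (c) flags it. Hence at most $d+1$ rounds fail to stop.

Now condition on the history at the start of a round. Step (a) flags at most $M/\sqrt N=t\sqrt N$ indices on average. It adds to the program a set $J$, which contains each unflagged index independently with probability $a=q_l/\sqrt N\ge1/(4t\sqrt N)$.

Keep the constraints already present fixed. Let $E_i$ be the event that the program with $J\setminus\{i\}$ added is feasible and its solution violates constraint $i$. This event is independent of whether $i\in J$. If $i\in J$ and $E_i$ occurs, then $i$ belongs to every basis of the enlarged program, so there are at most $d+1$ such indices. The expected number of flags in (c) is thus at most

$$\sum_i\Pr\{i\notin J,\,E_i\}=\frac{1-a}{a}\sum_i\Pr\{i\in J,\,E_i\}\le\frac{d+1}{a}\le4(d+1)t\sqrt N .$$

Summing over at most $d+2$ rounds proves the claim. □

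#### 5.1.4 Concentration and conclusion

Let $\mathcal G_j$ be generated by the scenarios indexed by $I_0$, the queries and random choices of the first $j$ stages, and the marks revealed in those stages. Then $Z_j$ is $\mathcal G_j$-measurable.

Given $\mathcal G_{j-1}$, the query $\theta_j$ has law $\mathbb P$. Given also $\theta_j$ and $l$, the set $T_j$ retains each index of $I_{j-1}$ independently with probability $q_l$. By Lemma 4, and by Lemma 3 integrated over $\theta_j$,

$$\big|\mathbb E[Z_j\mid\mathcal G_{j-1}]-V(I_{j-1})\big|\le4^de^{-L/(8t)}\le4^dN^{-1/(320t)}.$$

Since $|Z_j|\le W$, the Azuma–Hoeffding inequality shows that, with probability at least $1-\beta$, $\widehat V$ differs from the average of these conditional means by at most

$$W\sqrt{\frac{2\ln(2/\beta)}n}\le\frac{8e\sqrt2}{3}\sqrt{\ln(2/\beta)}\;N^{\ln(8e)/40-1/8}\le11\sqrt{\ln(2/\beta)}\;N^{-1/21}.$$

On this event, $\widehat V$ is within $\eta$ of $\frac1n\sum_jV(I_{j-1})$.

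Finally, $n\le2N^{1/4}$. By Lemma 4 and Markov's inequality, with probability at least $1-\beta$ the queries and the flagged indices together number at most $r$. Every $V(I_{j-1})$ then lies between $V^-_{M,r}$ and $V^+_{M,r}$, which gives (3). □

### 5.2 Proof of Corollary 2

A *candidate* is a pair $(i,B)$ with $i\le M$, $B\subseteq\{1,\ldots,M\}$ and $|B|\le d$. It specifies the block of $\delta^{(i)}$ and the solution of that block under the scenarios in $B$. Let $v$ be the probability that a new scenario belongs to this block and is violated by this solution, with $v=0$ in case of infeasibility. Let $c$ be the number of such scenarios among the indices outside $B\cup\{i\}$.

Conditionally on the scenarios in $B\cup\{i\}$, the count $c$ is binomial with mean $\mu\ge(M-d-1)v$, and $\Pr\{c\le\mu/2\}\le e^{-\mu/8}$. There are at most $(M+1)^{d+1}$ candidates. With probability at least $1-\beta$, all of them therefore satisfy

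$$(M-d-1)\,v\le2c+8\ln\big((M+1)^{d+1}/\beta\big). \tag{8}$$

Deleting at most $r$ scenarios affects at most $r$ blocks. By Lemma 1, the solution of an affected block, before or after the deletion, is given by a candidate. It violates no sample scenario except deleted ones of its own block. Summing (8) over the affected blocks bounds $|V^\pm_{M,r}-V_M|$ by the second term in the corollary. Theorem 1 completes the proof. □

### 5.3 Proof of Theorem 2

Let $A$ be the list of the first $\lfloor N/2\rfloor$ points, and condition on it. Put

$$v=V(A),\qquad N'=\lceil N/2\rceil,\qquad \mu=N'v,\qquad t'=\frac{M-|A|}{N'}\in[2,2t].$$

Call a later point *exterior* if it lies outside $\operatorname{conv}A$. Only exterior points can enlarge the hull. There are $k$ of them among the observed points, and we write $k'$ for their number among all $M$ points. These counts are binomial, with means $\mu$ and $t'\mu$.

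Consider the problem whose scenarios have the law of an exterior point and whose risk is $V'(S)=V(A\cup S)/v$. It has the form (1), with the constraints of $A$ placed in $\mathcal X_\theta$.

Apply the forecast of Sect. 3 to the $k$ observed exterior points, with target sample size $k''=\lfloor t'(k-k^{2/3})\rfloor$. Clip its output to $[0,1]$, call the result $\widehat V'$, and set $\widetilde V=(k/N')\widehat V'$. If $k''\ge k\ge8$ fails, set $\widetilde V=1$.

If $\mu\le\beta k_0$, Markov's inequality gives $\Pr\{k\ge k_0\}\le\beta$, and we are done. So assume $\mu>\beta k_0$, with $k_0$ large in terms of $\epsilon$ and $\beta$. By Chebyshev's inequality, outside an event of probability at most $2\mu^{-1/5}\le\beta/4$,

$$|k-\mu|\le\mu^{3/5},\qquad|k'-t'\mu|\le t'\mu^{3/5}. \tag{9}$$

For large $k_0$, these inequalities imply $8\le k\le k''\le k'\le k''+3t'k^{2/3}$.

Condition further on which points are exterior, and assume (4) and (9). The exterior points are independent and identically distributed. Apply Theorem 1 with sample sizes $k$ and $k''$, and with $\beta/8$ in place of $\beta$. Its failure probability is at most $\beta/2$ for large $k_0$. The first term of its error $\eta$ is at most

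$$4^dk^{-1/(640t)}\le4^de^{-4(d+\ln(1/\epsilon))}\le\epsilon/10,$$

and the second is at most $\epsilon/10$ for large $k_0$.

Condition (4) gives $d,t\le\ln k$. Hence the allowance $r$ of Theorem 1, increased by $k'-k''$, is at most $k^{4/5}$ for large $k_0$. Multiplying (3) by $v$ and using monotonicity yields

$$V_M-v\epsilon/5\le v\widehat V'\le V^+_{M,k^{4/5}}+v\epsilon/5.$$

By (9), $v\le3k/N$ and $|\widetilde V-v\widehat V'|\le2\mu^{3/5}/N\le\epsilon k/(5N)$. This proves (5). □

## 6 A limit to all forecasts

The ratio $\ln k/d$ in (4) cannot be improved by another method.

**Theorem 3** *There are absolute constants $C$ and $\kappa_0$ with the following property. Let $d\ge4$, $\kappa_0\le\kappa\le N$, and*

$$\frac MN\ge C\max\Big\{1,\frac{\ln\kappa}d\Big\}.$$

*For every forecast $\widetilde V$ of the convex-hull risk, possibly randomized, that is computed from $N$ points of $\mathbb R^d$, there is a distribution under which, with probability at least $1/3$, we have $\kappa/10\le k\le\kappa$ and (5) fails for $\epsilon=1/200$.*

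*Proof* See Sect. 7. □

Taking $\kappa=N$ shows that the horizon $N\ln N/d$ of Theorem 1 is also of optimal order over the class (1), when $d\ge4$ and $\ln N/d$ is large. Once $d$ exceeds $\ln N$, even a sufficiently large fixed multiple of the sample size is out of reach.

## 7 Proof of the result in Sect. 6

We construct two random distributions whose samples of size $N$ have nearly the same law, but whose future risks differ. All asymptotic statements are for $\kappa\to\infty$, uniformly in $d$, $N$ and $M$. Set

$$m=\min\{d-3,\lfloor\ln\kappa\rfloor\},\qquad D=\lceil3\ln\kappa\rceil,\qquad \bar x=\frac D{4e},\qquad s=\frac M{2N+2\kappa}.$$

The hypothesis on $M$ gives $ms\ge(C/16)\ln\kappa\ge CD/64$.

### 7.1 Two types of block

Let $a\in\mathbb R^m$ be uniform on the unit ball with probability $1/2$, and otherwise uniform on the concentric ball of radius $\varrho$. Given a slope $\gamma\in\mathbb R^m$, a *block of type* $\sigma\in\{0,1\}$ is the law of

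$$\big(a,\ \gamma^Ta+(1-\sigma)\|a\|^2\big)\in\mathbb R^{m+1}.$$

A block of type 0 is non-atomic and lies on a strictly convex graph, so the hull of a finite sample covers none of its mass.

For type 1, let $\varphi(\lambda)$ be the expected mass covered by a sample of Poisson size with mean $\lambda$. The function $\varphi$ is continuous and nondecreasing, vanishes at $0$, and does not depend on $\gamma$.

By Wendel's theorem [20], the hull of $2m$ independent uniform points in the unit ball contains the origin in its interior with probability $1/2$. Choose $\varrho$ so small that this hull contains the small ball with probability at least $2/5$. By Chebyshev's inequality, a Poisson variable of mean $8m$ is at least $2m$ with probability at least $7/9$. Thus

$$\varphi(16m)\ge\tfrac12\cdot\tfrac25\cdot\tfrac79>\tfrac18. \tag{10}$$

By Carathéodory's theorem, a covered point is covered by at most $m+1$ sample points. Thinning the sample therefore gives

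$$\varphi(\alpha\lambda)\ge\alpha^{m+1}\varphi(\lambda),\qquad0\le\alpha\le1. \tag{11}$$

Draw $\gamma$ from $\mathcal N(0,\omega^2I)$. In a sample of at most $m$ points, the vectors $a$ are almost surely linearly independent. Given these vectors, the last coordinates form a nonsingular Gaussian vector of scale $\omega$, and the type changes only its mean, by an amount independent of $\omega$. We fix $\omega$ so large that, for each sample size up to $m$, the laws of the samples from the two types are within total variation $\kappa^{-2}$.

### 7.2 Matching moments

Let $\Phi(x)=\varphi(sx)$ on $[0,\bar x]$. We claim that, for $C$ large, $\Phi$ has uniform distance at least $1/16$ from the span of $x^m,\ldots,x^D$.

Suppose instead that $Q$ in this span is closer. Then $|Q|\le2$ on $[0,\bar x]$, and $Q(x_0)>1/16$ at $x_0=16m/s$, by (10).

Bernstein's growth inequality states that a polynomial of degree $D$ bounded by $2$ on $[0,\bar x]$ is bounded by $2(\sqrt c+\sqrt{1+c})^{2D}\le2e^{2D\sqrt c}$ on the region $|z|+|z-\bar x|\le(1+2c)\bar x$. This region contains the disc $|z|\le c\bar x$.

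Take $c=(m/D)^2$. For large $C$, the point $x_0$ lies in this disc. Since $Q$ has a zero of order $m$ at the origin, Schwarz's lemma gives

$$|Q(x_0)|\le2\Big(\frac{e^2x_0}{c\bar x}\Big)^m=2\Big(\frac{64e^3D}{ms}\Big)^m\le\frac1{32}$$

for large $C$. This contradiction proves the claim.

The Hahn–Banach and Riesz theorems now give a signed measure $\nu=\nu^+-\nu^-$ with

$$\|\nu\|\le1,\qquad\int x^j\,\mathrm d\nu=0\quad(m\le j\le D),\qquad\int\Phi\,\mathrm d\nu\ge\frac1{16}. \tag{12}$$

An atom at $0$ contributes to none of these integrals, so we take $\nu$ on $(0,\bar x]$.

### 7.3 The two random distributions

Under hypothesis $H_\pm$, generate the weights $x$ of the type-1 blocks by a Poisson process of intensity $\kappa\,\nu^\pm(\mathrm dx)/x$. Generate those of the type-0 blocks independently, with intensity $\kappa\,\nu^\mp(\mathrm dx)/x$.

Give each block an independent slope as in Sect. 7.1 and an independent uniform point of the unit circle. Append this point to the coordinates of the block, placing it in $\mathbb R^{m+3}\subseteq\mathbb R^d$. Let $\Xi$ be the sum of three measures:

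* the blocks, each multiplied by its weight;
* mass $\kappa$ spread uniformly on the circle, with all other coordinates zero;
* an atom of mass $2N+\kappa(1-\|\nu\|)$ at a fixed point of that circle.

Let $\mathbb P$ be $\Xi$ normalized. Points of a circle are extreme, so a point can only be covered by sample points with the same circle coordinates. In particular, blocks do not interact.

The total block weight has mean $\kappa\|\nu\|$ and variance at most $\kappa\bar x$. Hence

$$\Xi(\mathbb R^d)=2N+2\kappa+O_P(\sqrt{\kappa\bar x}). \tag{13}$$

With probability $1-o(1)$, the atom occurs among the first $\lfloor N/2\rfloor$ points. The mass of $\Xi$ outside their hull is then between $\kappa$ and $(2+o_P(1))\kappa$. By (13) and binomial concentration, $\kappa/10\le k\le\kappa$ with probability $1-o(1)$.

### 7.4 The samples are indistinguishable

Consider a Poisson sample of intensity $\Xi$. With probability $1-o(1)$ it has at least $N$ points, and $N$ of them chosen at random form an i.i.d. sample from $\mathbb P$. It therefore suffices to compare the laws of this Poisson sample under the two hypotheses.

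The points outside the blocks are independent of the rest and have the same law under both. For $i\ge1$, the numbers of blocks of each type that receive exactly $i$ points are independent Poisson variables. Their means are

$$\kappa\int\frac{x^{i-1}e^{-x}}{i!}\,\nu^\pm(\mathrm dx),$$

and changing the hypothesis interchanges the two types. Given $i$ and the type, the law of a block's sample depends neither on its weight nor on the hypothesis.

The expected number of blocks that receive a point is at most $\kappa$. By the choice of $\omega$, we may pretend that all blocks with $i\le m$ have type 1, at a cost of at most $1/\kappa$ in total variation under each hypothesis. Their contribution then has the same law under both.

For $i>m$, expand $e^{-x}$ in its power series. By (12), all terms of degree at most $D$ integrate to zero, so

$$\sum_{i>m}\Big|\int\frac{x^{i-1}e^{-x}}{i!}\,\mathrm d\nu\Big|\le\sum_{j>D}\frac{(2\bar x)^j}{j!}\le\sum_{j>D}\Big(\frac{2e\bar x}{j}\Big)^j\le2^{-D}.$$

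The total variation distance between two Poisson laws is at most the difference of their means. The two sample laws are thus within $2/\kappa+2\kappa2^{-D}=o(1)$.

### 7.5 The future risks differ

Let $G(\lambda)$ be the mass of $\Xi$, within the blocks, that is covered by a Poisson sample of intensity $\lambda\Xi$. This is a compound Poisson sum. Under $H_\pm$ it has mean $\kappa\int\varphi(\lambda x)\,\mathrm d\nu^\pm$ and variance at most $\kappa\bar x$.

By (13), with probability $1-o(1)$ the sample of size $M$ can be nested between Poisson samples with $\lambda=s(1-\kappa^{-1/3})$ and $\lambda=s(1+\kappa^{-1/3})$. By (11), these changes of $\lambda$ alter $\varphi(\lambda x)$ by $O(m\kappa^{-1/3})=o(1)$, uniformly in $x$. Consequently

$$V_M=v_\pm+o_P(\kappa/N),\qquad v_\pm=\frac{\kappa\,\big(1+\|\nu\|-\int\Phi\,\mathrm d\nu^\pm\big)}{2N+2\kappa}.$$

By (12), $v_--v_+\ge\kappa/(64N)$.

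With probability $1-o(1)$, the atom is sampled more than $\kappa^{4/5}$ times. Deleting $\kappa^{4/5}$ points then leaves it covered, and affects at most $\kappa^{4/5}$ blocks, each of probability at most $\bar x/(2N)$. Hence also $V^+_{M,\kappa^{4/5}}=v_\pm+o_P(\kappa/N)$.

Whenever (5) holds with $\epsilon=1/200$ and $k\le\kappa$, the forecast is within $\kappa/(200N)+o_P(\kappa/N)$ of the correct $v_\pm$. Outside an event of probability $o(1)$, choosing the nearer of $v_+$ and $v_-$ then identifies the hypothesis.

By Sect. 7.4, this rule errs with probability at least $1/2-o(1)$ under one of the hypotheses. Under that hypothesis, (5) fails and $\kappa/10\le k\le\kappa$ with probability at least $1/2-o(1)$. For large $\kappa$, some realization of $\mathbb P$ therefore has the stated property. □

## 8 Overview of the paper and final comments

In wait-and-judge theory, the number of support constraints measures the present risk. For convex hulls it also governs how much can be known about the future. Each additional multiple of the sample size that one wishes to foresee costs a factor $e^{\Theta(d)}$ in $k$, in the sense of Theorems 2 and 3.

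Convexity enters the positive result through Lemmas 1 and 2. The cell decomposition controls the learning curve at complex arguments. Small bases allow each query to be answered while using up only a few scenarios, so the rest of the sample remains fresh. This is why no concentration assumption on the risk is needed.

The results have three main limitations.

* Theorem 1 is informative for decisions with many support constraints and small local dimension. For a single program in a few variables, the classical bounds [4] are much stronger. For a fully coupled program in many variables, $d$ is too large.
* The constants have not been optimized, and they do not give useful certificates at ordinary sample sizes.
* Optimality is proved for the order of the horizon, and only for $d\ge4$. We do not claim that the error exponents or the deletion allowances are optimal, nor that the horizon is optimal for block-separable programs.
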